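# Worst-Case Infeasibility of Data-Driven Contextual Chance-Constrained Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contextual chance-constrained program is commonly approximated by reweighting past observations according to their features. The feasibility guarantees for this approximation assume that the weights estimate conditional probabilities consistently, uniformly over decisions. We show that without this assumption the solution need not be reliable even on average over contexts, although a solution that ignores the features is. In all our examples the $d$ features are uniform on a cube.

For $d\ge3$, we give a fixed linear program with polynomial data whose Euclidean $k$-nearest-neighbor solution has conditional reliability zero, with high probability, at each interior context. This holds simultaneously for all reliability levels in $[3/4,1]$ and all $k$ between a large constant and a small multiple of the dataset size $n$. If $D$ neighbors may be discarded, a constraint slack of order $((D+1)/n)^{2/d}$ is necessary for this program and sufficient for every noiseless semiconvex model.

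When the distribution may depend on $n$, two decision variables bring the violation probability of nearest neighbors arbitrarily close to one, for every $d\ge1$ and every fixed reliability level below one. Two is the smallest number with this property. For centered random forests with many trees and $d\ge2$, three variables suffice.

**Keywords:** Chance constraints, Data-driven optimization, Nearest neighbors, Random forests, Lower bounds

## 1 Introduction

Sample-based approximations of chance constraints ask very little of the distribution. A solution of a convex program with $d_u$ variables and $k$ sampled constraints violates a new constraint with probability at most $d_u/(k+1)$ [4]. Similar guarantees hold when some of the samples are discarded [6, 11]. When features are available, it is natural to apply the same method to the observations whose features resemble the current ones. A planner facing a hot weekday, for instance, would plan against past hot weekdays. In this paper, we ask how much of the distribution-free guarantee survives this step.

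Weights based on $k$ nearest neighbors ($k$-NN), trees (CART), and random forests (RF) were used for contextual optimization in [2]. Rahimian and Pagnoncelli [12] brought them to chance constraints. They show that ignoring features can produce infeasible decisions, and that the weighted approximation is feasible with high probability if the weights are uniformly consistent. Their sufficient conditions require conditional probabilities to be Lipschitz in the features. This is most demanding when the features predict the outcome well. In the vaccine allocation study of [12], for example, the random coefficients are polynomials in the features plus a small noise.

Some assumption is unavoidable for a nontrivial guarantee at each context [1, 10, 15]. These impossibility results leave open a guarantee *on average* over contexts, which the naïve sample average approximation (SAA) has. The closest negative result we know is due to Guan [7], who shows that a locally weighted scalar quantile can have arbitrarily poor average coverage when the number of features is large. Hore and Barber [8] restore coverage by randomizing the query point. In optimization, Lan, Wang, and Lam [9] report unreliable feasibility for uncalibrated rules, including RF weights, and calibrate them against a safe decision. Yang, Jiang, and Lyu [16] use distributional robustness instead. We identify a failure caused by the optimization itself. It occurs with a fixed number of uniform features, where a scalar quantile can always be made reliable by raising its level.

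Our first contribution is a fixed linear program on which the $k$-NN solution fails at every interior context with high probability (Theorem 1). The optimizer spends its risk budget on discarding the observations closest to the current context. The result requires Euclidean neighbors and $d\ge3$. It covers all reliability levels in $[3/4,1]$, including the scenario approach, and allows the level and $k$ to be tuned on the data within the stated ranges. We also determine, up to constants, the slack that repairs the failure in noiseless semiconvex models (Theorem 2).

Our second contribution is the exact number of decision variables at which average guarantees disappear for $k$-NN. With uniform features and one variable, convex programs have a violation probability of the order of the nominal risk (Proposition 2). With two variables, the worst case over distributions is arbitrarily close to one at every fixed positive nominal risk, even with a single feature (Theorem 3). For centered forests with many trees and $d\ge2$, we obtain the same failure with three variables (Theorem 4). In these two theorems the distribution depends on $n$, and a fixed positive slack does not help.

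Section 2 recalls the model. Section 3 defines average feasibility, records two cases in which it holds, and introduces the main example. Section 4 states and proves the four theorems, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $v$ is the volume of the unit ball of the norm that defines neighbors. All selections of optimal solutions are assumed measurable.

## 2 Background on Contextual Chance-Constrained Programming

Let $(X,Y),(X^1,Y^1),\dots,(X^n,Y^n)$ be i.i.d., with $X$ uniform on $[0,1]^d$ and $Y\in\mathcal Y$. For a compact set $\mathcal U\subset\mathbb R^{d_u}$, the true problem at context $x$ is

$$\min_{u\in\mathcal U} f(u)\quad\text{s.t.}\quad m(u;x):=P\{G(u,Y)\le0\mid X=x\}\ge\epsilon. \tag{C-CCP}$$

Given a level $\alpha\in(0,1]$ and a slack $\lambda\ge0$, its approximation in [12] is

$$\min_{u\in\mathcal U} f(u)\quad\text{s.t.}\quad \sum_{i\in[n]}W^i_n(x)\,\mathbb 1\{G(u,Y^i)+\lambda\le0\}\ge\alpha. \tag{DDC-CCP}$$

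We say that $u$ *keeps* the scenario $y$ if $G(u,y)+\lambda\le0$, and *discards* it otherwise. We consider three weight functions.

- **$k$-NN** gives weight $1/k$ to the $k$ points nearest to $x$ in an $\ell_p$-norm. A decision is feasible if and only if it discards at most $D:=\lfloor(1-\alpha)k\rfloor$ neighbors.
- **CART** gives equal weights to the points in the leaf containing $x$, and zero weights if that leaf is empty. As in [3, 12], the tree is *centered*: in each of $h$ rounds, every cell is halved along an independent, uniformly chosen coordinate.
- **RF** averages the weights of $T$ independent centered trees. For $T=\infty$, the average is an expectation.

Assumption 1 of [12] requires the weighted frequency of $\{G(u,Y)\le0\}$ to converge to $m(u;x)$ uniformly in $u$, with a specified tail bound. Under it, and with $\alpha>\epsilon$, feasible solutions of (DDC-CCP) are feasible for (C-CCP) with high probability. This is shown with $\lambda=0$ for finite $\mathcal U$, and with $\lambda>0$ for Lipschitz $G(\cdot,y)$ [12, Theorems 2 and 3]. Our results concern what remains without that assumption and do not contradict these theorems.

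We call an instance *linear* if $\mathcal U$ is a polytope, $f$ is linear, and each $G(\cdot,y)$ is the maximum of at most two affine functions. A decision is *safe* if $G(u,y)\le-1$ for every $y\in\mathcal Y$.

We use the following combination of [14, Theorem 8.3.23] and the bounded differences inequality.

**Fact 1.** *Let $\Delta$ be the largest absolute difference between empirical and true probabilities over a class of sets of VC dimension at most $V$, for $N$ i.i.d. points. Then $\mathbb E\Delta\le C_0\sqrt{V/N}$ for a universal constant $C_0$, and $P\{\Delta>\mathbb E\Delta+t\}\le e^{-2Nt^2}$.*

## 3 Feasibility on Average over Contexts

Let $\hat u(x)$ be an optimal solution of (DDC-CCP), when one exists. Define

$$\mathrm{Viol}_n:=P\{\hat u(X)\text{ exists and }G(\hat u(X),Y)>0\},$$

where the probability is over the data, the trees, and the new pair $(X,Y)$. If $\hat u(X)$ is feasible for (C-CCP) with probability tending to one, then $\mathrm{Viol}_n\le1-\epsilon+o(1)$. A bound on $\mathrm{Viol}_n$ is therefore weaker than the conclusions of [12].

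The next two propositions use standard partition and rank arguments; compare [10, 15]. They serve as benchmarks for our lower bounds.

**Proposition 1.** *Suppose that the weights are uniform within the cells of a partition into $K$ cells, chosen independently of the data, and that $\hat u$ is constant on each cell. If the sets $\{y:G(u,y)\le0\}$, $u\in\mathcal U$, have VC dimension at most $V$, then*

$$\mathrm{Viol}_n\le1-\alpha+C_0\sqrt{2VK/n}.$$

*Proof.* Condition on the partition. Consider a cell $A$ with probability $p_A>0$ that contains $N_A$ data points. Given $N_A\ge1$, these points are i.i.d. from $P(\cdot\mid X\in A)$. By Fact 1, the violation probability given $N_A$ and $X\in A$ is at most $1-\alpha+C_0\sqrt{V/N_A}$. The result follows from Jensen's inequality, $\mathbb E[\mathbb 1\{N_A\ge1\}/N_A]\le2/(np_A)$, and $\sum_A\sqrt{p_A}\le\sqrt K$. □

Proposition 1 covers naïve SAA, with $K=1$, and CART, with $K=2^h$. In all our examples, $V$ is finite and independent of $n$.

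**Proposition 2.** *Suppose that $\mathcal U\subset\mathbb R$ is an interval and each $G(\cdot,y)$ is continuous and convex. For $k$-NN weights and every conditional distribution of $Y$,*

$$\mathrm{Viol}_n\le4(3d)^d\left(1-\alpha+1/k\right)+e^{-k/6}.$$

*Proof.* Divide $[0,1]^d$ into $j^d$ congruent subcubes, where $j=\lceil2d(2n/k)^{1/d}\rceil$. Then $j^d\le2(3d)^dn/k$. The ball of radius $d/j$ around $X$ contains the subcube of $X$ and has probability at most $k/(2n)$. By Chernoff's bound, all data points in this subcube are neighbors of $X$, except with probability $e^{-k/6}$.

Write $\{u:G(u,y)\le0\}=[l(y),r(y)]$, with $l=+\infty$ and $r=-\infty$ for the empty set. If $\hat u(X)<l(Y)$, every neighbor with $l(Y^i)\ge l(Y)$ is discarded. Hence the subcube contains at most $D$ such data points. Among the $n+1$ exchangeable pairs, at most $D+1$ per subcube can have this rank property. The case $\hat u(X)>r(Y)$ is symmetric, so $\mathrm{Viol}_n\le2(D+1)j^d/(n+1)+e^{-k/6}$. □

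### 3.1 Motivating Example: A Tolerance Band Problem

Suppose that a response $Y_0$ must be enclosed in the narrowest band around a linear function of a vector $Y'$. This is an interval predictor model [5], closely related to least median of squares regression [13]. With $u=(w,a,b)\in[0,1]^d\times[-d-1,d+1]^2$, let

$$f(u)=b-a,\qquad G(u,Y)=\max\{a-Y_0+2w^\top Y',\;Y_0-2w^\top Y'-b\},\qquad Y=g(X):=(\|X\|^2,X). \tag{1}$$

This instance is linear, and the widest band is safe. The true problem has optimal value zero at every context.

By the classical lifting to a paraboloid, a decision keeps the points lying in a spherical shell centered at $w$. Its cost is the difference of the squared radii. Suppose that the neighbors fill a ball of radius $r$ around $x$, with $d=3$ and $\alpha=0.9$. Discarding the outermost tenth saves $(1-0.9^{2/3})r^2\approx0.07r^2$. Discarding the innermost tenth saves $0.1^{2/3}r^2\approx0.22r^2$. This suggests that the optimal shell has a hole containing $x$, which we prove next.

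## 4 Limits of the Feasibility Guarantees of (DDC-CCP)

Section 4.1 treats instance (1), Section 4.2 treats two decision variables, and Section 4.3 treats forests.

### 4.1 A Fixed Program and the Required Slack

In this section, neighbors are Euclidean. Fix $x\in(0,1)^d$ at distance $r_0$ from the boundary. Let $X_{(1)},X_{(2)},\dots$ be the data points ordered by their distances $R_1<R_2<\cdots$ from $x$.

Let $\Gamma_i$ be the sum of the first $i$ terms of an i.i.d. standard exponential sequence, with $\Gamma_0=0$. Let $\Theta_1,\Theta_2,\dots$ be an independent sequence of i.i.d. uniform unit vectors. By the usual representation of uniform order statistics, we may realize the sample so that

$$X_{(i)}=x+R_i\Theta_i,\qquad vR_i^d=\Gamma_i/\Gamma_{n+1},\qquad\text{whenever }\Gamma_i/\Gamma_{n+1}\le vr_0^d. \tag{2}$$

**Lemma 1.** *For $\rho\in(0,1)$ and $\zeta\in(0,1/2)$, there exist $c_0\in(0,1)$ and an integer $k_0$ such that the following hold with probability at least $1-\rho$.*

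*(i) For every $i\ge1$, we have $c_0i\le\Gamma_i\le i/c_0$.*

*(ii) For every $k\ge k_0$ and all $0\le i<j\le k$ with $j-i\ge k^{1/4}$, we have $|\Gamma_j-\Gamma_i-(j-i)|\le\zeta(j-i)$, and every closed hemisphere contains more than $(j-i)/(2+\zeta)$ of $\Theta_{i+1},\dots,\Theta_j$.*

*Proof.* By the strong law of large numbers, (i) has probability at least $1-\rho/2$ for small $c_0$. Hemispheres have probability $1/2$ and VC dimension at most $d+1$. By Chernoff's bound and Fact 1, a given pair $(i,j)$ violates (ii) with probability at most $Ce^{-c(j-i)}$, where $c,C>0$ depend on $d$ and $\zeta$. Finally, $\sum_{k\ge k_0}Ck^2e^{-ck^{1/4}}\le\rho/2$ for large $k_0$. □

The relevant scale for the slack is

$$\lambda^*:=\left(\frac{D+1}{n}\right)^{2/d},\qquad D=\lfloor(1-\alpha)k\rfloor.$$

**Theorem 1.** *Consider instance (1) with $d\ge3$. For every $x\in(0,1)^d$ and $\rho\in(0,1)$, there exist $c_1>0$ and $k_0$ with the following property. For each $n$, with probability at least $1-\rho$, simultaneously for all $k_0\le k\le c_1n$, $\alpha\in[3/4,1]$, and $\lambda\in[0,1]$, every optimal solution $\hat u$ of (DDC-CCP) satisfies*

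$$G(\hat u,g(x))\ge c_1\lambda^*-\lambda.$$

*In particular, $m(\hat u;x)=0$ whenever $\lambda<c_1\lambda^*$.*

*Proof.* Work on the event of Lemma 1, with a small absolute constant $\zeta$ specified below. We may enlarge $k_0$, and we assume $k_0^{1/4}\ge1/\zeta$. If $c_1\le c_0^2vr_0^d$, then Lemma 1(i) shows that (2) applies to every $i\le k$.

The decision $w=x$, $a=R_{D+1}^2-\|x\|^2-\lambda$, $b=R_k^2-\|x\|^2+\lambda$ belongs to $\mathcal U$ and keeps neighbors $D+1,\dots,k$. Thus every optimal $\hat u=(w,a,b)$ satisfies

$$b-a\le R_k^2-R_{D+1}^2+2\lambda. \tag{3}$$

Let $J=\lceil\max\{k^{1/4},(2+\zeta)D\}\rceil$, which is less than $k$. By Lemma 1(ii), more than $D$ indices $i\in\{k-J+1,\dots,k\}$ satisfy $(x-w)^\top\Theta_i\ge0$. At least one of them is kept. For this index, with $\psi(z)=\|z\|^2-2w^\top z$,

$$b-\lambda\ge\psi(X_{(i)})=\psi(x)+R_i^2+2R_i(x-w)^\top\Theta_i\ge\psi(x)+R_{k-J}^2.$$

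Combining this with (3) gives

$$G(\hat u,g(x))\ge a-\psi(x)\ge R_{D+1}^2-(R_k^2-R_{k-J}^2)-\lambda. \tag{4}$$

Set $A=\Gamma_{D+1}/\Gamma_k$ and $B=1-\Gamma_{k-J}/\Gamma_k$, both in $(0,1)$. Since $d\ge3$,

$$\frac{R_k^2-R_{k-J}^2}{R_{D+1}^2}=\frac{1-(1-B)^{2/d}}{A^{2/d}}\le\frac{1-(1-B)^{2/3}}{A^{2/3}}. \tag{5}$$

We claim that (5) is at most $0.95$. Let $\chi=(1+\zeta)^2/(1-\zeta)$.

First suppose that $D\ge k^{1/4}$, and put $\delta=D/k\le1/4$. Then $J\le2(1+\zeta)D$, so Lemma 1(ii) gives $A\ge\delta/\chi$ and $B\le2\chi\delta$. Hence (5) is at most

$$\frac{1-(1-2\chi\delta)^{2/3}}{(\delta/\chi)^{2/3}}.$$

This expression increases with $\delta$, because its numerator is convex and vanishes at zero. At $\delta=1/4$ and $\chi=1$, it equals $4^{2/3}-2^{2/3}<0.94$. We fix $\zeta$ so small that its value at $\delta=1/4$ is at most $0.95$.

Now suppose that $D<k^{1/4}$. Then $J\le3k^{1/4}$, so $B\le3\chi k^{-3/4}$, while $A\ge c_0^2/k$. Hence (5) is at most $B/A^{2/3}\le3\chi c_0^{-4/3}k^{-1/12}$, which is below $0.95$ for large $k_0$. The claim is proved.

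By (4), $G(\hat u,g(x))\ge R_{D+1}^2/20-\lambda$. Lemma 1(i) gives $R_{D+1}^2\ge(c_0^2/(2v))^{2/d}\lambda^*$, and the result follows after decreasing $c_1$. □

**Remark 1.** Take $\lambda=0$, $k_n\to\infty$, $k_n/n\to0$, and any levels $\alpha_n\in[3/4,1]$. Theorem 1 and dominated convergence give $\mathrm{Viol}_n\to1$. On the same instance, Proposition 1 gives $\mathrm{Viol}_n\le1-\alpha_n+o(1)$ for naïve SAA, and for CART with $2^h/n\to0$. The case $\alpha_n=1$ shows that the bound $d_u/(k+1)$ of [4] has no analogue for $k$-NN, even with constants depending on the instance.

**Remark 2.** The failure persists under small noise. Add to $Y_0$ an independent noise uniform on $[-\sigma,\sigma]$, with $\lambda+\sigma\le1$. Inequality (3) loses $2\sigma$, and the bound on $b$ and the new response each lose $\sigma$. Thus $m(\hat u;x)=0$ whenever $\lambda+4\sigma<c_1\lambda^*$. Here $m(u;\cdot)$ is Lipschitz uniformly in $u$, but for $\lambda=0$ the failure lasts until $n$ is of order $(D+1)\sigma^{-d/2}$.

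We now show that no noiseless model with curvature bounded below requires a slack of larger order.

**Theorem 2.** *Let $d\ge1$ and $Y=g(X)$. Suppose that, for some $H\ge0$, the function $z\mapsto G(u,g(z))+H\|z\|^2$ is convex on $[0,1]^d$ for every $u\in\mathcal U$. For every $x\in(0,1)^d$ and $\rho\in(0,1)$, there exist $c_1,C_1>0$ and $k_0$, depending only on $d,x,\rho$, with the following property. For each $n$, with probability at least $1-\rho$, simultaneously for all $k_0\le k\le c_1n$, $\alpha\in[3/4,1]$, and $\lambda\ge C_1H\lambda^*$, every feasible solution $u$ of (DDC-CCP) satisfies $m(u;x)=1$.*

*Proof.* Work on the event of Lemma 1 with $\zeta=1/4$, and let $c_1=c_0^2vr_0^d$. Put $J=\max\{k_0,3D\}\le k$. Let $\gamma$ be a subgradient at $x$ of the convex function $\phi(z)=G(u,g(z))+H\|z-x\|^2$.

Lemma 1(ii), applied to the first $J$ directions, gives more than $D$ indices $i\le J$ with $\gamma^\top\Theta_i\ge0$. One of them is kept, so

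$$G(u,g(x))=\phi(x)\le\phi(X_{(i)})\le-\lambda+HR_J^2.$$

Since $J\le(k_0+3)(D+1)$, Lemma 1(i) gives $R_J^2\le(J/(c_0^2vn))^{2/d}\le C_1\lambda^*$. □

Instance (1) satisfies the hypothesis with $H=1$. For $d\ge3$, the worst-case slack in this class is therefore of order exactly $\lambda^*$. It depends on $k$ and $\alpha$ only through the number of neighbors that may be discarded.

### 4.2 Two Decision Variables

The next result shows that Proposition 2 does not extend beyond one variable.

**Theorem 3.** *Let $d\ge1$, $1\le p\le\infty$, and $\alpha,\tau\in(0,1)$. There exists a linear instance with two variables and finite $\mathcal Y$ with the following property. For every sequence $k_n\to\infty$ with $k_n/n\to0$, there exist distributions $P_n$ of $(X,Y)$, with $X$ uniform, such that:*

*(i) (C-CCP) is feasible at every context, for every $\epsilon\le\alpha$.*

*(ii) With probability at least $1-\tau-o(1)$ over the data and the context $X$, for all $\lambda\in[0,1/4]$, (DDC-CCP) with $\ell_p$ $k_n$-NN weights is feasible, and every optimal solution satisfies $m(\hat u;X)\le\tau$.*

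*In particular, $\liminf_n\mathrm{Viol}_n\ge(1-\tau)^2$.*

The construction uses a counting observation. For an integer $L$, a closed interval of length $2L$ contains $2L+1$ integers if its center is an integer, and only $2L$ otherwise. We use it to let the vertices of a polygon keep one more cell of observations than other points can. That extra cell pays for discarding the scenarios of the current context.

We first construct the cells, for $p<\infty$. Let $\mathbb B$ be the unit $\ell_p$-ball, and let $\mu_\xi$ be the uniform distribution on $\xi+\mathbb B$. A *line* always means a line parallel to the first axis $e_1$. For $c\in(0,1)$, put $\Phi=\mu_0\{|z_1|\le c\}$. The chords of $\mathbb B$ along lines are centered at $z_1=0$. Therefore

$$\mu_\xi(E)\le\Phi\quad\text{whenever $E$ meets every line in length at most }2c. \tag{6}$$

Given $\omega>0$ and a positive integer $\kappa$, let $\eta=c/\kappa$. For a label $a=(i,j)\in\mathbb Z\times\mathbb Z^{d-1}$, define

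$$z_a=(i\eta,j\omega),\qquad Q_a=z_a+[0,\eta)\times[0,\omega)^{d-1},\qquad q=\eta\omega^{d-1}/v.$$

Cells with the same $j$ form a *column*. When $d=1$, there is one column and one line. Using the lexicographic order $\preceq$, define the window

$$E_b=\bigcup\{Q_a:\ b-\kappa e_1\preceq a\preceq b+\kappa e_1\}.$$

It meets lines in the column of $b$ in an interval of length $2c+\eta$, and all other lines in an interval of length $2c$.

**Lemma 2.** *The parameters $c,\omega,\kappa$ and a number $\gamma$ can be chosen so that $\alpha<\Phi<\gamma-(1-\tau)q\le1$ and the following hold.*

*(i) For each $\xi\in\mathbb R^d$, there is a lexicographically smallest label $b=:\beta(\xi)$ with $\mu_\xi(E_b)\ge\gamma$. For almost every $\xi$, no label gives equality.*

*(ii) Let $S_b=\{\xi:\beta(\xi)=b\}$. If $\mu_\xi(E_b)>\Phi$, then $z_b\in\xi+\mathbb B$ and $\mu_\xi(E_b\cap S_b)=q$.*

*Proof.* Choose $c\in(3/4,1)$ such that

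$$(1-c^p)^{1/p}<1/8,\qquad \Phi>\max\{\alpha,\ \mu_0\{z_1\le3/4\}\}.$$

Choose $\omega$ with $d\omega<(1-c)/2$, and require $\eta<(1-c)/2$.

First, let $b$ be the label of the cell containing $\xi$, and compare $E_b$ with the slab $\{|z_1-\xi_1|\le c\}$. The part of $E_b$ in the column of $b$ lies inside $\xi+\mathbb B$, so it gains mass $q$ over the slab. On any other line, $E_b$ is an interval of length $2c$ centered within $\eta$ of $\xi_1$. It loses length at most $\eta$ inside the ball, and it loses nothing unless the half-length of the chord is within $\eta$ of $c$. The $(d-1)$-dimensional measure of these lines does not depend on $\xi$ and tends to zero with $\eta$. Since $q$ is proportional to $\eta$, for large $\kappa$ we obtain

$$\mu_\xi(E_b)\ge\Phi+(1-\tau/2)q\qquad\text{whenever }\xi\in Q_b. \tag{7}$$

Fix such a $\kappa$. Choose $\gamma$ strictly between $\Phi+(1-\tau)q$ and $\Phi+(1-\tau/2)q$ such that $\{\xi:\mu_\xi(E_0)=\gamma\}$ is a null set. This excludes only countably many values. By (7), $\gamma\le1$.

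Next, we claim that

$$\mu_\xi(E_b)>\Phi\quad\Longrightarrow\quad\|z_b-\xi\|_p<1/2. \tag{8}$$

Write $b=(i,j)$. Since $E_b\subset\{|z_1-i\eta|\le1\}$, the inequality $|i\eta-\xi_1|\ge1/4$ would give $\mu_\xi(E_b)\le\mu_0\{z_1\le3/4\}<\Phi$. Moreover, by (6) applied to $E_b\cap(\xi+\mathbb B)$, some line in the column of $b$ has a chord longer than $2c$. That line is within $(1-c^p)^{1/p}<1/8$ of $\xi$, and within $d\omega<1/8$ of $z_b$. The triangle inequality proves (8).

By (7) and (8), the labels with $\mu_\xi(E_b)\ge\gamma$ form a nonempty finite set. As $E_b=E_0+z_b$, part (i) follows.

Lexicographic order is invariant under translation, so $S_b=S_0+z_b$. These sets tile $\mathbb R^d$ along the lattice $\{z_b\}$, and hence each has volume $\eta\omega^{d-1}$. By (8), $S_b\subset z_b+\frac12\mathbb B$. This implies $S_b\subset E_b$, because $c-\eta>1/2$. If $\mu_\xi(E_b)>\Phi$, a second application of (8) gives $S_b\subset\xi+\mathbb B$, which proves (ii). □

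*Proof of Theorem 3.* Suppose first that $p<\infty$.

*The instance.* Let $\Lambda=\{0,\dots,I-1\}^d$ and $\Omega=\bigcup_{a\in\Lambda}Q_a$. Take $I$ so large that $\xi+\mathbb B\subset\Omega$ for at least a fraction $1-\tau$ of the points $\xi\in\Omega$. Number the labels in $\Lambda$ lexicographically by $s(a)\in\{0,\dots,N-1\}$, where $N=I^d$, and put $L=\kappa I^{d-1}$. For $a,b\in\Lambda$,

$$Q_a\subset E_b\iff|s(a)-s(b)|\le L. \tag{9}$$

Let $\mathcal U$ be the polygon with vertices $u^s=(s,s^2)$, $s=0,\dots,N-1$, and let $f(u)=u_1$. The affine functions

$$\ell_s(u)=u_2-2su_1+s^2$$

satisfy $\ell_s(u)\ge(u_1-s)^2$ on $\mathcal U$, with equality at the vertices.

For $\xi\in Q_a$ with $a\in\Lambda$, define a *window row* and a *cut row* by

$$\ell_{s(a)}(u)-L^2-\tfrac14\qquad\text{and}\qquad\tfrac34-\ell_{s(\beta(\xi))}(u).$$

The cut row is omitted if $\beta(\xi)\notin\Lambda$. Let $\pi=\alpha/(\gamma-(1-\tau)q)$, so that $\alpha\le\pi<1$ and $\pi\Phi<\alpha$. At $\xi$, draw a scenario from the following law $\nu_\xi$:

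- with probability $\pi(1-\tau)$, $G$ is the maximum of the two rows;
- with probability $\pi\tau$, $G$ is the window row;
- with probability $1-\pi$, $G\equiv1$.

There are finitely many scenarios. Set $r_n=(k_n/(nv))^{1/d}$, and let $\xi_n(x)\in\Omega$ be $x/r_n$ reduced modulo the side lengths of $\Omega$. Under $P_n$, the law of $Y$ given $X=x$ is $\nu_{\xi_n(x)}$.

At least two vertices satisfy any window row, and a cut row excludes only one vertex. Some vertex therefore has conditional reliability $\pi\ge\alpha$, which proves (i).

*The vertices.* Call $\xi$ *good* if $\xi+\mathbb B\subset\Omega$ and no label gives equality in Lemma 2(i). For good $\xi$, let $\bar\nu_\xi=\int\nu_{\xi'}\,\mu_\xi(d\xi')$.

At a vertex, every row is either positive or at most $-1/4$. Hence the scenarios that a vertex keeps do not depend on $\lambda\in[0,1/4]$. By (9), the vertex $u^{s(b)}$ keeps $\bar\nu_\xi$-mass

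$$\pi\left[\mu_\xi(E_b)-(1-\tau)\mu_\xi(E_b\cap S_b)\right].$$

If $\mu_\xi(E_b)\le\Phi$, this is at most $\pi\Phi<\alpha$. Otherwise, by Lemma 2(ii), it equals $\alpha+\pi(\mu_\xi(E_b)-\gamma)$. No vertex keeps mass exactly $\alpha$, and the first vertex that keeps more has index $s^*=s(\beta(\xi))$. Here $\beta(\xi)\in\Lambda$, because $z_{\beta(\xi)}\in\xi+\mathbb B\subset\Omega$.

*The other decisions.* Say that $u\in\mathcal U$ is *near* $u^s$ if $\ell_s(u)\le1/4$. In that case $|u_1-s|\le1/2$, and the cut row with index $s$ is at least $1/2$ at $u$. If this $u$ satisfies the window row with index $s'$, then $|u_1-s'|<L+1/2$, so $|s-s'|\le L$. Consequently, $u^s$ keeps every scenario that $u$ keeps.

Now suppose that $u$ is near no vertex. Since $s\mapsto\ell_s(u)$ is convex, the cells of a column whose window rows $u$ satisfies are consecutive. If there were $2\kappa+1$ of them, then for some vertex index $s$,

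$$\ell_s(u)+L^2=\tfrac12\left(\ell_{s-L}(u)+\ell_{s+L}(u)\right)\le L^2+\tfrac14,$$

a contradiction. So there are at most $2\kappa$ per column. By (6), $u$ keeps $\bar\nu_\xi$-mass at most $\pi\Phi<\alpha$.

*The sample problem.* Let $e(\xi)>0$ be the minimum of $\alpha-\pi\Phi$ and the distances from $\alpha$ to the masses kept by the vertices. Let $\hat\nu_n$ be the empirical law of the neighbors' scenarios. Suppose that $\xi=\xi_n(X)$ is good and $\|\hat\nu_n-\bar\nu_\xi\|_1<e(\xi)$.

Then $u^{s^*}$ is the first feasible vertex of (DDC-CCP), and every feasible decision is near a feasible vertex. Every feasible $u$ with $u_1\le s^*$ is therefore near $u^{s^*}$. This includes every optimal solution. Such a decision violates the cut row of $\xi$, so its conditional reliability is at most $\pi\tau\le\tau$.

It remains to estimate the probability of this event. With probability tending to one, the ball $X+r_n\mathbb B$ lies in the unit cube. If also $\xi$ is good, the number of data points in this ball with scenario $y$ is binomial with mean $k_n\bar\nu_\xi(y)$. The set of all data points in the ball and the set of neighbors are nested, and their sizes differ by at most $\sqrt{k_n}$ in expectation. Thus $\|\hat\nu_n-\bar\nu_\xi\|_1$ has conditional expectation $O(k_n^{-1/2})$, uniformly over such contexts. The law of $\xi_n(X)$ converges in total variation to the uniform law on $\Omega$. The event therefore has probability at least $1-\tau-o(1)$.

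Finally, let $p=\infty$. The first coordinate of a uniform point in $\mathbb B$ is then uniform on $[-1,1]$. The same proof applies with the one-dimensional instance evaluated at $x_1/r_n$. □

**Remark 3.** This instance has no safe decision, but a third variable supplies one. Minimize $t\in[0,\bar t]$, for large $\bar t$, with the constraint function

$$u_1+4N\left(G(u,y)+\tfrac14\right)_+-t,$$

which is a maximum of at most three affine functions. On the event above, $(u^{s^*},s^*+\lambda)$ is feasible. An optimal $(u,t)$ therefore has $u_1\le s^*$ and keeps only scenarios with $G(u,y)\le0$. Thus $u$ is near $u^{s^*}$. When the cut row of $\xi$ is present, or $G\equiv1$, the new constraint function is at least $3N-t>0$. The conclusions of Theorem 3 are unchanged.

### 4.3 Random Forests

Each tree of a forest satisfies Proposition 1. Averaging their weights destroys this property.

**Theorem 4.** *Let $d\ge2$ and $\alpha\in(0,1)$. There exists a linear instance with three variables, finite $\mathcal Y$, and a safe decision, with the following property. For every sequence of depths $h_n\to\infty$ with $2^{h_n}/n\to0$, there exist distributions $P_n$, with $X$ uniform and chosen independently of the trees, such that the following holds if $T_n\to\infty$ or $T=\infty$. For almost every $x$, with probability tending to one, for all $\lambda\in[0,1/4]$, (DDC-CCP) with RF weights is feasible and every optimal solution satisfies*

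$$P_n\{G(\hat u,Y)\ge1/4\mid X=x\}=1.$$

*In particular, $\mathrm{Viol}_n\to1$.*

The context will carry a label with two parts. Some trees reveal the first part and others reveal the second, but very few reveal both. The forest then identifies the label while giving it little weight.

*Proof.* Let $\theta=\min\{\alpha,(1-\alpha)/16\}$, and choose $M=2^b\ge\theta^{-2}$. Put $\pi=(1-\alpha)/(1-3\theta/4)$. Then $\pi\in(0,1)$ and

$$\alpha=1-\pi+3\pi\theta/4,\qquad\pi\theta/4\ge4\theta^2. \tag{10}$$

Scenarios are pairs $(a,J)\in\{0,\dots,M-1\}^2\times\{0,1,2\}$. For $u=(w,t)\in[0,M]^2\times[-1,40M^4]$, let $f(u)=t$ and

$$G(u,(a,J))=2a^\top w-\|a\|^2+32M^3|w_J-a_J|-t,$$

where the absolute-value term is omitted if $J=0$. Any decision with $t=40M^4$ is safe.

Fix $x$ with no dyadic coordinate. Its leaf in a tree consists of the points that share the first $K_j$ binary digits of $x_j$, for each $j\in[d]$. The vector $(K_j)$ is multinomial with $h_n$ trials and equal probabilities. By the central limit theorem, we can choose integers $l_n$, not depending on $x$, such that both $P\{K_j>l_n\}$ and $P\{K_j\ge l_n+b\}$ tend to $\theta$. The conditional law of $K_2$ is stochastically decreasing in $K_1$, so

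$$P\{K_1>l_n,\ K_2>l_n\}\le\theta^2+o(1).$$

For $j=1,2$, let $a_j(x)$ be the integer formed by digits $l_n+1,\dots,l_n+b$ of $x_j$. Under $P_n$, let $Y=(a(X),J)$, where $J$ is independent of $X$ and $P\{J=1\}=P\{J=2\}=\pi/2$.

Write $a^*=a(x)$. Let $\nu_n$ be the law of $Y$ given that $X$ lies in the leaf of $x$, averaged over the tree. Within the leaf, $a_j$ is uniform if $K_j\le l_n$ and equals $a_j^*$ if $K_j\ge l_n+b$. Hence, up to $o(1)$ terms,

$$\nu_n\{a_j=a_j^*\}=\theta+\frac{1-\theta}{M},\qquad\nu_n\{a_j=i\}\le\frac1M\ \ (i\ne a_j^*),\qquad\nu_n\{a=a^*\}\le\theta^2+\frac1M. \tag{11}$$

Let $\hat\nu_n$ be the RF-weighted empirical measure of the scenarios. A leaf contains a binomial number of points with mean $n2^{-h_n}\to\infty$. The expected $\ell_1$-distance between its empirical measure and its conditional law therefore tends to zero. These conditional laws are i.i.d. across trees, with mean $\nu_n$. Since $\mathcal Y$ is finite, $\mathbb E\|\hat\nu_n-\nu_n\|_1\le o(1)+O(T_n^{-1/2})\to0$.

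Consider $u^*=(a^*,t^*)$ with $t^*=\|a^*\|^2-1+\lambda$. It keeps $(a,J)$ whenever $a\ne a^*$ and either $J=0$ or $a_J=a_J^*$. By (10) and (11), these scenarios have $\nu_n$-mass at least

$$1-\pi+\pi\theta-\theta^2-1/M-o(1)\ge\alpha+2\theta^2-o(1).$$

Now take any $(w,t)$ with $t\le t^*$. If it keeps $(a,J)$ with $J\ne0$, then

$$32M^3|w_J-a_J|\le\|a^*\|^2+\|a\|^2\le4M^2,$$

so $|w_J-a_J|\le1/(8M)$. This allows at most one value of $a_J$ for each $J\in\{1,2\}$. If $|w_j-a_j^*|>1/(8M)$ for some $j$, the decision keeps $\nu_n$-mass at most

$$1-\pi+\pi\theta/2+1/M+o(1)\le\alpha-3\theta^2+o(1).$$

Thus, for large $n$ and on the event $\|\hat\nu_n-\nu_n\|_1\le\theta^2$, the decision $u^*$ is feasible. Moreover, every optimal $\hat u=(w,t)$ has $t\le t^*$ and $\|w-a^*\|_\infty\le1/(8M)$. For each $J$,

$$G(\hat u,(a^*,J))\ge2(a^*)^\top(w-a^*)+\|a^*\|^2-t^*\ge-\tfrac12+1-\lambda\ge\tfrac14.$$

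These are all the scenarios that can occur at $x$. The statement about $\mathrm{Viol}_n$ follows by dominated convergence. □

## 5 Conclusions

Without the consistency assumption, the feasibility results of [12] survive on average over contexts for a single tree, but not for nearest neighbors or for forests with many trees. For Euclidean neighbors with at least three features, the failure occurs on a fixed linear program with polynomial data. Raising the reliability level does not repair it, whereas a slack of order $((D+1)/n)^{2/d}$ does. In the worst case over distributions, nearest neighbors fail with two decision variables, and this number is minimal.

We do not know whether forests can fail in the same way with two variables. Theorems 3 and 4 use distributions that change with the dataset size, and we also leave open whether fixed distributions can achieve their conclusions with so few variables when $\lambda=0$.
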